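# Many Conformity Levels in Federated Learning: A Shared-Jacobian Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Superquantile federated learning trains one model for each of $r$ conformity levels, while the server sees device gradients only through weighted sums. We determine how many communication rounds this takes. For smooth convex losses and levels bounded away from zero, we make all $r$ models $\varepsilon$-optimal in $O(\min\{(r/\varepsilon)^{2/3},1/\varepsilon\}\log(1/\varepsilon))$ rounds. The algorithm is deterministic, and no deterministic algorithm can save more than the logarithm. For non-convex losses, we reach near-stationarity at all these levels in $\widetilde O(\varepsilon^{-7/3})$ rounds. The guarantees cover the unsmoothed objective and do not depend on the dimension or the number of devices.

## 1 Introduction

A model fitted to the average user may serve atypical users poorly. The $\Delta$-FL framework of Laguel, Pillutla, Malick and Harchaoui [1] therefore minimizes the mean loss over the worst $\theta$-fraction of devices. The server keeps $r$ models with different *conformity levels* $\theta$, and each user picks one.

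The main result of [1], its Proposition 4, concerns one level and one fixed smoothing. It shows that inexact alternating minimization approaches stationarity almost surely. For convex losses, it also approaches the optimal value up to the smoothing bias. It gives no rate, and every iteration assumes an approximate global minimization over the model.

When gradients are available only as aggregates, the best bound we know for general smooth convex losses comes from Nesterov's smoothing [2]. It is $O(1/\varepsilon)$ rounds per level. An interval of levels can be served by $O(\varepsilon^{-1/2})$ models [3], which gives $O(\varepsilon^{-3/2})$ rounds in total. For the maximum of *linear* losses, the rate $\widetilde O(\varepsilon^{-2/3})$ was obtained recently [5]. Even if that rate were available at every level, separate training would cost $r\varepsilon^{-2/3}$ rounds for $r$ levels and $\varepsilon^{-7/6}$ for an interval.

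| Rounds (convex losses, up to logarithms) | One level | $r\le\varepsilon^{-1/2}$ levels | An interval of levels |
|---|---|---|---|
| Alternating minimization [1] | no rate | no rate | not treated |
| Smoothing and discretization [2, 3] | $\varepsilon^{-1}$ | $r\varepsilon^{-1}$ | $\varepsilon^{-3/2}$ |
| This paper, upper and lower bounds | $\varepsilon^{-2/3}$ | $(r/\varepsilon)^{2/3}$ | $\varepsilon^{-1}$ |

**Contributions.**

(a) *Convex Losses*: We train $r$ models for about $r^{2/3}$ times the cost of one. The cost stops growing at $r\approx\varepsilon^{-1/2}$ (Theorem 5).

(b) *Optimality*: We prove a matching lower bound for deterministic algorithms, jointly in $r$ and $\varepsilon$ (Theorem 7).

(c) *Non-convex Losses*: The same subroutine gives a stationarity rate that holds simultaneously over an interval of levels (Proposition 6).

**Outline.** Section 2 fixes the communication model. Section 3 relates different levels to each other. Section 4 gives the algorithms, and Section 5 the lower bound. Section 6 discusses earlier work. All proofs are in the appendices.

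## 2 Problem Setting

There are $N$ devices, with weights $\alpha_k>0$ summing to one and $L$-smooth losses $F_k:\mathbb R^d\to[0,\infty)$. The losses in [1] are bounded below, so a common shift makes them nonnegative.

Write $F=(F_1,\dots,F_N)$, and let $J(w)$ be the matrix with rows $\nabla F_k(w)$. For $p\in\mathbb R^N$, put $|p|=\sum_kp_k$. Vector inequalities, and sums of a vector and a scalar, are entrywise. In formal statements, $O(\cdot)$ hides only universal constants.

**Objective.** For $\theta\in(0,1]$ and $\nu\ge0$, let
$$
F_{\theta,\nu}(w)=\min_{\eta\in\mathbb R}\Big\{\eta+\frac1\theta\sum_k\alpha_k\,g_\nu(F_k(w)-\eta)\Big\},\qquad
g_\nu(\rho)=\max_{\gamma\in[0,1]}\Big\{\gamma\rho+\frac\nu2(1-\gamma^2)\Big\}.\tag{1}
$$
The case $\nu=0$ is the superquantile, and $\nu>0$ is the smoothing analyzed in [1]. We are given a set of levels $\Theta\subset[\theta_0,1]$, where $\theta_0>0$. Its size $r$ may be infinite. We must output a model $w_\theta$ for each $\theta\in\Theta$.

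**Rounds.** In one round:

1. The server broadcasts a model $w$ and a direction $u$.
2. Every device reports the two scalars $F_k(w)$ and $\langle\nabla F_k(w),u\rangle$.
3. The server chooses weights $\pi\in\mathbb R^N$ and receives $\sum_k\pi_k\nabla F_k(w)$ by secure aggregation.

As in the experiments of [1], cost is the number of aggregations.

**Assumptions.** The initial model $w_0$ satisfies $\max_kF_k(w_0)+\nu\le M_0$. We consider two cases, with all constants known to the server.

- **(C)** The losses are convex. Models lie in a closed convex set $W\ni w_0$ contained in the ball of radius $R$ about $w_0$. We put $M=\max\{M_0,LR^2\}$.
- **(N)** The losses are $B$-Lipschitz, and $W=\mathbb R^d$.

Case (C) covers unconstrained training whenever $W$ contains a minimizer for each level.

## 3 The Multi-Level Framework

We start from the dual form of (1). For $\theta\in[0,1]$, define
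$$
G_\theta(w)=\max\{p^\top F(w)+\omega(p):0\le p\le\alpha,\ |p|=\theta\},\qquad
\omega(p)=\nu\sum_k\Big(p_k-\frac{p_k^2}{2\alpha_k}\Big).
$$

**Property 1.** *For $\theta>0$, we have $G_\theta=\theta F_{\theta,\nu}+\nu(\theta-\frac12)$. The map $\theta\mapsto G_\theta(w)$ is concave and nondecreasing, with $G_0=0$ and $G_\theta(w_0)\le\theta M_0$.*

Fix $\kappa\in(0,1]$. Call an objective *admissible* if it has the form
$$
\Phi(w)=\max_{\pi\in\Pi}\{\pi^\top F(w)-\psi(\pi)\},
$$
where $\psi$ is finite and convex, and $\Pi$ is a nonempty closed convex subset of $\{0\le\pi\le\alpha/\kappa,\ |\pi|\le1\}$. For instance, $G_\theta/\kappa$ is admissible for $\theta\le\kappa$, and $G_\theta/\theta$ is admissible for $\theta\ge\kappa$. We write
$$
\operatorname{gap}_\Phi(w)=\Phi(w)-\inf_W\Phi,\qquad
\ell_{y,\pi}(w)=\pi^\top\big(F(y)+J(y)(w-y)\big)-\psi(\pi).
$$

**Reparameterizing the Levels.** Optimal models can jump as $\theta$ varies. To obtain a more regular parameter, we replace the constraint on the total weight by a penalty. For $t\in\mathbb R$, let
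$$
\Phi_t(w)=\max\Big\{\pi^\top F(w)+\frac{\omega(\kappa\pi)}\kappa-\frac M2(|\pi|-t)^2:\ 0\le\pi\le\frac\alpha\kappa,\ \frac12\le|\pi|\le1\Big\}.
$$

**Property 2.** *Under (C):*

*(a) $\operatorname{gap}_{\Phi_t}(w_0)\le M$ for all $t$.*

*(b) $\operatorname{gap}_{\Phi_{t'}}(w)\le2\operatorname{gap}_{\Phi_t}(w)+M(t-t')^2$ for all $t,t'$ and $w\in W$.*

*(c) For each $\theta\in[\kappa/2,\kappa]$ there is $t\in[-1,1]$ such that $\operatorname{gap}_{G_\theta/\kappa}\le\operatorname{gap}_{\Phi_t}$ on $W$.*

**Measuring Gradient Changes.** The server cannot see how much an individual gradient changes between two models. With three loss reports, however, it can compute
$$
\Lambda(w,w')=F(w)+F(w')-2F\big((w+w')/2\big)\in\mathbb R^N.
$$

**Property 3.** *Assume (C). Let $\Phi$ be admissible, $w,w',y\in W$, $\pi\in\Pi$ and $\ell=\ell_{y,\pi}$. Then $\ell\le\Phi$, and:*

*(a) $\frac1{4L}\|\nabla F_k(w)-\nabla F_k(w')\|^2\le\Lambda_k(w,w')\le M$.*

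*(b) $\pi^\top\Lambda(w,w')\le(\Phi-\ell)(w)+(\Phi-\ell)(w')$ and $\pi^\top\Lambda(y,w)\le(\Phi-\ell)(w)$.*

Thus a device whose gradient differs greatly between two good models carries little weight in any good lower bound $\ell$. We can smooth such devices heavily at little cost. For the remaining devices, what is learned about $J$ at one level stays useful at other levels.

## 4 Algorithms and Convergence

**The Shared Step.** For *widths* $\sigma\in(0,\infty)^N$, define
$$
\Phi^\sigma(w)=\max_{\pi\in\Pi}\{\pi^\top F(w)-\psi(\pi)+\sigma^\top\beta(\pi)\},\qquad
\beta_k(\pi)=\pi_k-\frac{\kappa\pi_k^2}{2\alpha_k}.
$$
On $\Pi$ we have $0\le\beta(\pi)\le\pi$, so $\Phi^\sigma\ge\Phi$.

A *block* $b$ consists of an unknown matrix $D_b$, with rows $d_{b,k}$, and known widths $\sigma_b\in(0,\infty)^N$. The subroutine Step receives an admissible $\Phi$, a center $y\in W$, and a finite set $\mathcal C$ of blocks with $\sum_{b\in\mathcal C}D_b=J(y)$. It uses the widths $\sigma=\sum_{b\in\mathcal C}\sigma_b$, and it keeps estimates of the blocks from one call to the next.

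Blocks may be created adaptively. The *energy* of a sequence of calls is
$$
\mathcal E=\sum_b\sum_k\frac{\alpha_k\|d_{b,k}\|^2}{L\,\sigma_{b,k}},
$$
where each block is counted once, however often it is used.

**Lemma 4.** *Fix $\kappa\in(0,1]$, $\zeta>0$ and $\tau\ge1$. Consider at most $T$ calls to Step, each with $\max_k\|\nabla F_k(y)\|^2/(2L)+2\|\sigma\|_\infty\le H$. Every call returns $x\in W$, $\pi\in\Pi$ and the affine function $\ell_{y,\pi}$, such that*
$$
\Phi^\sigma(x)+\frac L2\|x-y\|^2\le\ell_{y,\pi}(w)+\sigma^\top\beta(\pi)+L\|w-y\|^2+\zeta\qquad\text{for all }w\in W.\tag{2}
$$
*Together, the calls use $O\big(T\tau\log(2+\tau^2H/\zeta)+\mathcal E/(\kappa\tau^2)\big)$ rounds. The losses need not be convex.*

**Convex Losses.** Put $\delta_i=4^{-i}M$. Algorithm 1 extends a path of increasingly accurate models $w^0=w_0,w^1,\dots,w^{i-1}$ by one model.

> **Algorithm 1:** Refine$(\Phi;w^0,\dots,w^{i-1})$
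>
> Set $\delta=\delta_i$, $n=2^{i+2}$, $\zeta=\delta/(4n)$, $c=1/200$, $A_j=j(j+1)/2$ and $x_0=z_0=w_0$. For $j=1,\dots,n$:
>
> 1. Set $y_j=(A_{j-1}x_{j-1}+jz_{j-1})/A_j$.
> 2. Obtain $(x_j,\pi_j,\ell_j)$ from Step at $y_j$, using these blocks:
>    - the *root* $J(w^0)$, with widths $c\delta$;
>    - for $1\le s<i$, the *edge* $J(w^s)-J(w^{s-1})$, with widths $\frac{c\delta}{s^2\delta_s}\big(\delta_s+\Lambda(w^s,w^{s-1})\big)$;
>    - a new *private* block $J(y_j)-J(w^{i-1})$, with widths $\frac c{A_j}\sum_{l\le j}l\big(\delta+\Lambda(y_l,w^{i-1})\big)$.
> 3. Let $z_j$ minimize $\Psi_j(w)=2L\|w-w_0\|^2+\sum_{l\le j}l\,\ell_l(w)$ over $W$.
>
> Return $x_n$ and record $F(x_n)$.

Algorithm 2 arranges these paths in a tree. We run it for each $\kappa\in\{1,\frac12,\frac14,\dots\}$ with $\kappa\ge\theta_0$.

> **Algorithm 2:** Training the levels in $\Theta\cap[\kappa/2,\kappa]$
>
> Let $h$ be the least integer with $12\delta_h\le\varepsilon$, and let $i_0=\min\{h,\lceil\log_2r\rceil\}$. Give the interval $[-1,1]$ the model $w_0$.
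>
> 1. For $i=1,\dots,i_0$, halve every interval of depth $i-1$. An interval with midpoint $t$ receives the model Refine$(\Phi_t;\text{the models of its ancestors})$.
> 2. For each level $\theta$, put $\Phi=G_\theta/\kappa$, and let $\widehat\Phi$ be its least value on the models of depth $i_0$. Select a root-to-leaf path with $\Phi(w^s)\le\widehat\Phi+3\delta_s$ for all $s\le i_0$.
> 3. For $i=i_0+1,\dots,h$, extend the path of each $\theta$ by $w^i=$ Refine$(G_\theta/\kappa;w^0,\dots,w^{i-1})$.
>
> Output the last model $w^h$ on the path of $\theta$ as $w_\theta$. All calls with the same $i$ share their root and edge blocks. They use $\tau=(2^i/(r_i\kappa))^{1/3}$, where $r_i=2^{\min\{i,i_0\}}$.

Line 2 needs no communication, and line 3 is empty when $r$ is infinite.

**Theorem 5.** *Assume (C), and let $\nu\ge0$ and $0<\varepsilon\le M$. The outputs of Algorithm 2 satisfy*
$$
F_{\theta,\nu}(w_\theta)-\min_WF_{\theta,\nu}\le\varepsilon\qquad\text{for all }\theta\in\Theta.
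$$
*The total number of rounds is*
$$
O\left(\theta_0^{-1/3}\min\Big\{\Big(\frac{rM}\varepsilon\Big)^{2/3},\frac M\varepsilon\Big\}\log\frac{2M}{\theta_0\varepsilon}\right).
$$

**Non-convex Losses.** Here we sweep through the levels in increasing order, as described in Appendix B.3. The symbol $\partial$ denotes the Clarke subdifferential.

**Proposition 6.** *Assume (N), and let $\nu\ge0$ and $0<\varepsilon\le B$. A deterministic algorithm outputs models $(w_\theta)_{\theta\in[\theta_0,1]}$ such that each $w_\theta$ is within $\varepsilon/L$ of a point $\hat w_\theta$ with $\operatorname{dist}(0,\partial F_{\theta,\nu}(\hat w_\theta))\le\varepsilon$. The number of rounds is*
$$
O\left(\Big(\frac{LM_0}{\varepsilon^2}+\frac B\varepsilon\log\frac e{\theta_0}\Big)\Big(\frac B{\theta_0\varepsilon}\Big)^{1/3}\log\frac{2B}{\theta_0\varepsilon}\right).
$$

To compare with [1, Proposition 4], restart either method with $\varepsilon$ halved each time, and keep the latest completed output. For $\nu>0$, Proposition 6 gives conclusions (a) and (b) of that result at the rate $\widetilde O(T^{-3/7})$ in the number of rounds $T$; see Appendix B.3. When $W$ contains a minimizer, Theorem 5 gives its conclusion (c) at the rate $\widetilde O(\min\{rT^{-3/2},T^{-1}\})$. Taking $\nu=0$ removes the bias in its conclusion (d). All these rates are uniform over the levels.

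**Implementation and Privacy.** Like Proposition 4 of [1], our analysis has every device participate. We also assume exact local losses and gradients. The server solves explicit convex and convex–concave problems in at most $N+d$ variables, and we do not count this computation. Gradients are transmitted only as aggregates, but we claim no formal privacy guarantee.

## 5 Lower Bound

**Theorem 7.** *Let $L,R>0$, let $T\ge1$ be an integer, and put $K=\min\{r,\lfloor\sqrt T\rfloor\}$. There are $K$ levels in $[\frac13,\frac12]$, a dimension and device weights with the following property. For every deterministic algorithm that uses $T$ rounds and outputs models in $W$, there are losses satisfying (C), with $W$ a ball and $M=LR^2$, such that at one of the levels*
$$
F_{\theta,0}(w_\theta)-\min_WF_{\theta,0}\ge\frac{MK}{3072\,T^{3/2}}.
$$

Accuracy $\varepsilon$ therefore requires $\Omega(\min\{(rM/\varepsilon)^{2/3},M/\varepsilon\})$ rounds in the worst case. For every fixed $\theta_0\le1/3$, Theorem 5 is optimal among deterministic algorithms up to one logarithm. The difficulty comes entirely from aggregation: a server that saw individual gradients would learn our hard instance in one round.

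## 6 Related Work

The authors of [1] later proved rates under partial participation, for a minibatch surrogate at one level [6]. Lan and Zhang [7] obtain $O(\varepsilon^{-1/2})$ rounds for one convex risk-averse problem when the server receives *every* device's gradient. Theorem 7 rules out that rate for deterministic methods based on aggregates. For non-convex composite problems, smoothing gives $\widetilde O(\varepsilon^{-3})$ first-order operations for the stationarity notion of Proposition 6 [8].

The closest work in technique is that of Karmarkar, O'Carroll and Sidford on matrix games [4, 5]. Their "smooth until proven guilty" principle lets each iteration either make progress or improve a low-rank model of the matrix. They also reuse this model across subproblems. Our Step combines that principle with Tseng's splitting [9]. What we add is the decomposition of a *varying* Jacobian along a tree of levels, with device-dependent widths whose cost is controlled by Property 3.

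The outer loop of Algorithm 1 is Nesterov's scheme [2] with linearized losses, as in [7]. The logarithmic sum used for private blocks is familiar from adaptive gradient methods. The count of $O(\varepsilon^{-1/2})$ models for concavely parameterized problems is due to Giesen et al. [3], and Property 2 uses Minty's parameterization of a monotone graph [10].

Lower bounds for a single matrix game appear in [11] and, for randomized algorithms, in [12]. Our adversary is a resisting oracle in the style of Nemirovski [13]. To handle many levels that share one matrix, we apply the classical Poisson kernel identity for contractions to the adversary's transcript.

## 7 Conclusions

For smooth convex losses, training $r$ superquantile models from aggregated gradients has deterministic round complexity $\min\{(r/\varepsilon)^{2/3},1/\varepsilon\}$, up to a logarithm. We have not shown that this logarithm, the factor $\theta_0^{-1/3}$ or the non-convex rate is optimal. The lower bound does not cover randomized algorithms or richer device messages.

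# Appendices

## A Framework: Proofs

**Proof of Property 1.** Insert the definition of $g_\nu$ into (1), with one variable $\gamma_k=p_k/\alpha_k$ per device. This gives
$$
\theta F_{\theta,\nu}(w)=\min_\eta\max_{0\le p\le\alpha}\Big\{\eta(\theta-|p|)+p^\top F(w)+\frac\nu2\Big(1-\sum_k\frac{p_k^2}{\alpha_k}\Big)\Big\}.
$$
Lagrangian duality for linear constraints yields the stated identity. The function $p^\top F(w)+\omega(p)$ is concave and coordinatewise nondecreasing on the box $0\le p\le\alpha$. Hence $G_\theta(w)$ is concave and nondecreasing in $\theta$. The remaining claims follow from $0\le\omega(p)\le\nu|p|$. ∎

**Proof of Property 2.** (a) For every $w$ we have $F(w_0)\le F(w)+M$, and $|\pi|\le1$.

(b) For $m\in[0,1]$, let $v(m)=\min_WG_{\kappa m}/\kappa$. Apply the minimax theorem to the whole set of weights, and then to each slice $|\pi|=m$. We obtain
$$
V(t):=\min_W\Phi_t=\max_{m\in[1/2,1]}\Big\{v(m)-\frac M2(m-t)^2\Big\}.\tag{3}
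$$
So $V(t)+Mt^2/2$ is convex. Also, $\Phi_t(w)$ is concave in $t$, as a partial maximum of a function that is jointly concave in $(\pi,t)$.

Put $\phi(t)=\Phi_t(w)-V(t)\ge0$. Then $\phi(t)-Mt^2/2$ is concave, and therefore
$$
\phi(t+s)\le\phi(t+s)+\phi(t-s)\le2\phi(t)+Ms^2.
$$

(c) By Property 1, $v$ is concave and nondecreasing, with $v(0)=0$ and $v(m)\le Mm$. Its left derivative $a$ at $m=\theta/\kappa$ is therefore a supergradient and lies in $[0,M]$. Take $t=m-a/M\in[-1,1]$. Then $m$ attains the maximum in (3). Since $\Phi_t(w)\ge G_\theta(w)/\kappa-\frac M2(m-t)^2$, subtracting (3) proves the claim. ∎

**Proof of Property 3.** Convexity gives $\ell\le\Phi$. Let
$$
E_y(w)=F(w)-F(y)-J(y)(w-y).
$$
For convex $L$-smooth functions on $\mathbb R^d$, it is standard that
$$
\frac1{2L}\|\nabla F_k(w)-\nabla F_k(y)\|^2\le E_y(w)_k\le\frac L2\|w-y\|^2.
$$
With $\bar w=(w+w')/2$, we have $\Lambda(w,w')=E_{\bar w}(w)+E_{\bar w}(w')$. Part (a) follows from $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$ and $\|w-w'\|\le2R$.

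Affine terms cancel in $\Lambda$, so
$$
\Lambda(w,w')=E_y(w)+E_y(w')-2E_y(\bar w)\le E_y(w)+E_y(w').
$$
Part (b) follows because $\pi^\top E_y\le\Phi-\ell$ and $E_y(y)=0$. ∎

## B Algorithms: Convergence Proofs and Full Details

### B.1 The Shared Step

**Setup.** Fix a call. Write $J=J(y)$, $\Sigma=\operatorname{diag}(\kappa\sigma_k/\alpha_k)$ and $\|q\|_\Sigma^2=q^\top\Sigma q$. On pairs $\xi=(u,\pi)$, use the Hilbert norm
$$
\|\xi\|^2=2L\|u\|^2+\|\pi\|_\Sigma^2.
$$
Subdifferentials and projections in this subsection refer to that norm. Let $Z=(W-y)\times\Pi$, and consider the saddle function
$$
\mathcal L(u,\pi)=\pi^\top(F(y)+Ju)-\psi(\pi)+\sigma^\top\beta(\pi)+L\|u\|^2.
$$

Define $Q(\xi)=L\|u\|^2-\pi^\top F(y)+\psi(\pi)-\sigma^\top\beta(\pi)$ on $Z$, and $Q=+\infty$ elsewhere. This function is $1$-strongly convex. For an $N\times d$ matrix $E$, define the skew-adjoint operator
$$
S_E\,\xi=\big(E^\top\pi/(2L),\,-\Sigma^{-1}Eu\big).
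$$
One round evaluates $S_J\xi$ and $F(y)$. The saddle point $\xi^\star$ of $\mathcal L$ on $Z$ is the zero of the $1$-strongly monotone operator $\partial Q+S_J$.

**Algorithm.** The server keeps estimates $\hat D_b$, each zero when its block is created. Write $\hat J=\sum_{b\in\mathcal C}\hat D_b$ and $E=J-\hat J$. Start from $\xi=(0,\pi)$ with any $\pi\in\Pi$, and repeat:

1. Evaluate $S_J\xi$. Without further communication, find the unique $\bar\xi=(\bar u,\bar\pi)$ satisfying
$$0\in\partial Q(\bar\xi)+S_J\xi+S_{\hat J}(\bar\xi-\xi)+\tau(\bar\xi-\xi).$$
2. Evaluate $S_J\bar\xi$. Compute $e=S_E(\bar\xi-\xi)$ and $\chi=e-\tau(\bar\xi-\xi)$.
3. If $\|e\|>\frac\tau2\|\bar\xi-\xi\|$, *reject*: keep $\xi$ and update the estimates by (4) below.
4. Otherwise *accept*. If $\|\chi\|^2\le2\zeta$, return $(y+\bar u,\bar\pi,\ell_{y,\bar\pi})$. If not, replace $\xi$ by the projection of $\xi-\chi/\tau$ onto $Z$.

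By construction, $\chi\in(\partial Q+S_J)(\bar\xi)$.

**Proof of Lemma 4.** *The output.* For $\xi'=(u',\pi')\in Z$, strong convexity of $Q$ gives
$$
\begin{aligned}
\mathcal L(\bar u,\pi')-\mathcal L(u',\bar\pi)&=Q(\bar\xi)-Q(\xi')+\langle S_J\bar\xi,\bar\xi-\xi'\rangle\\
&\le\langle\chi,\bar\xi-\xi'\rangle-\tfrac12\|\bar\xi-\xi'\|^2\le\tfrac12\|\chi\|^2\le\zeta.
\end{aligned}
$$
Smoothness and $|\pi'|\le1$ give $\max_{\pi'}\mathcal L(\bar u,\pi')\ge\Phi^\sigma(y+\bar u)+\frac L2\|\bar u\|^2$. Taking $u'=w-y$ proves (2).

*Accepted iterations.* Put $\xi^+=\xi-\chi/\tau=\bar\xi-e/\tau$. Expanding the squares, and then using strong monotonicity and the acceptance test, we get
$$
\begin{aligned}
\|\xi^+-\xi^\star\|^2&=\|\xi-\xi^\star\|^2-\tfrac2\tau\langle\chi,\bar\xi-\xi^\star\rangle-\|\xi-\bar\xi\|^2+\|e\|^2/\tau^2\\
&\le\|\xi-\xi^\star\|^2-\tfrac2\tau\|\bar\xi-\xi^\star\|^2-\tfrac34\|\xi-\bar\xi\|^2\\
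&\le\big(1-\tfrac1{2\tau}\big)\|\xi-\xi^\star\|^2.
\end{aligned}
$$
The last line uses Cauchy–Schwarz and $\frac\tau2+\frac43\le2\tau$. Projecting onto $Z$ does not increase the distance to $\xi^\star$. Since the second line is nonnegative, we also have
$$
\|\chi\|^2\le\tfrac94\tau^2\|\xi-\bar\xi\|^2\le3\tau^2\|\xi-\xi^\star\|^2.
$$

Initially $\|\xi-\xi^\star\|^2\le H$, for two reasons. First, $u^\star$ is the projection of $-J^\top\pi^\star/(2L)$ onto a convex set containing $0$. Second, any difference $q$ of two elements of $\Pi$ satisfies $\|q\|_\Sigma^2\le\sum_k\sigma_k|q_k|\le2\|\sigma\|_\infty$. Each call therefore has $O(\tau\log(2+\tau^2H/\zeta))$ accepted iterations.

*Rejected iterations.* Write $\bar\xi-\xi=(v_0,q_0)$. A rejection means
$$
\frac{\|E^\top q_0\|^2}{2L}+\|Ev_0\|_{\Sigma^{-1}}^2>\frac{\tau^2}4\big(2L\|v_0\|^2+\|q_0\|_\Sigma^2\big).
$$
Hence at least one of the following holds:

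- $\|E^\top q_0\|^2>\frac{L\tau^2}2\|q_0\|_\Sigma^2$. In this case take $(q,v)=(q_0,E^\top q_0)$.
- $\|Ev_0\|_{\Sigma^{-1}}^2>\frac{L\tau^2}2\|v_0\|^2$. In this case take $(q,v)=(\Sigma^{-1}Ev_0,v_0)$.

Normalize so that $\|q\|_\Sigma=\|v\|=1$. The server knows $q$, $v$ and $\lambda=q^\top Ev$, and $\lambda^2>L\tau^2/2$. It updates
$$
\hat d_{b,k}\leftarrow\hat d_{b,k}+\lambda\frac{\kappa\sigma_{b,k}}{\alpha_k}q_kv\qquad(b\in\mathcal C,\ k\le N).\tag{4}
$$

Consider the nonnegative potential
$$
\sum_{b,k}\frac{\alpha_k}{\kappa\sigma_{b,k}}\|d_{b,k}-\hat d_{b,k}\|^2.
$$
Since $\sum_{b\in\mathcal C}\sigma_b=\sigma$, update (4) changes it by $-2\lambda q^\top Ev+\lambda^2\|q\|_\Sigma^2=-\lambda^2$. Creating blocks increases it by $L\mathcal E/\kappa$ in total. So there are at most $2\mathcal E/(\kappa\tau^2)$ rejections over all calls. Every iteration uses at most two rounds. ∎

### B.2 Convex Losses

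**Lemma 8.** *Assume (C). If $\operatorname{gap}_\Phi(w^s)\le6\delta_s$ for all $s<i$, then the output of Refine has gap at most $\delta_i$.*

**Proof.** Let $\sigma^j$ be the total widths in iteration $j$. They satisfy $A_j\sigma^j=A_{j-1}\sigma^{j-1}+j\rho^j$, where
$$
\rho^j=c\Big[2\delta+\Lambda(y_j,w^{i-1})+\sum_{s=1}^{i-1}\frac\delta{s^2\delta_s}\big(\delta_s+\Lambda(w^s,w^{s-1})\big)\Big].
$$
Terms multiplied by $A_0=0$ are omitted throughout.

Apply (2) with $w=(A_{j-1}x_{j-1}+jz_j)/A_j$ and multiply by $A_j$. Since $j^2\le2A_j$ and $\beta(\pi_j)\le\pi_j$,
$$
\begin{aligned}
A_j\Phi^{\sigma^j}(x_j)\le{}&A_{j-1}\big[\ell_j(x_{j-1})+\beta(\pi_j)^\top\sigma^{j-1}\big]\\
&+\big[j\ell_j(z_j)+2L\|z_j-z_{j-1}\|^2\big]+j\pi_j^\top\rho^j+A_j\zeta.
\end{aligned}
$$
The first bracket is at most $\Phi^{\sigma^{j-1}}(x_{j-1})$, by convexity of the losses. The second is at most $\Psi_j(z_j)-\Psi_{j-1}(z_{j-1})$, because $\Psi_{j-1}$ is $4L$-strongly convex with minimizer $z_{j-1}$ over $W$.

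Put $\bar\ell=A_n^{-1}\sum_jj\ell_j$ and $\Gamma=\Phi(x_n)-\min_W\bar\ell$. Since $\bar\ell\le\Phi$, we have $\Gamma\ge\operatorname{gap}_\Phi(x_n)\ge0$. Summing over $j$ and using $\Psi_n(z_n)\le2LR^2+A_n\min_W\bar\ell$ gives
$$
\Gamma\le\frac{2M}{A_n}+n\zeta+\frac1{A_n}\sum_jj\pi_j^\top\rho^j\le\frac\delta2+\frac1{A_n}\sum_jj\pi_j^\top\rho^j.\tag{5}
$$

By hypothesis, $(\Phi-\bar\ell)(w^s)\le6\delta_s+\Gamma$. Apply Property 3(b) in each iteration and average. This yields
$$
\frac1{A_n}\sum_jj\pi_j^\top\rho^j\le c\Big[2\delta+(24\delta+\Gamma)+\sum_{s=1}^{i-1}\frac\delta{s^2\delta_s}(31\delta_s+2\Gamma)\Big]\le c(88\delta+2\Gamma),
$$
where we used $\delta/\delta_s\le\frac14$ and $\sum_ss^{-2}\le2$. Now (5) gives $0.99\,\Gamma\le0.94\,\delta$. ∎

**Proof of Theorem 5.** *Accuracy.* We claim that the model $w$ of an interval $I$ of depth $s$ satisfies $\operatorname{gap}_{\Phi_t}(w)\le3\delta_s$ for all $t\in I$. For $s=0$, this follows from Property 2(a). Suppose it holds for the ancestors of $I$. Lemma 8 then gives gap at most $\delta_s$ at the midpoint of $I$. Since $I$ has half-length $2^{-s}$, Property 2(b) proves the claim.

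Fix a level $\theta$ and let $\Phi=G_\theta/\kappa$. Take $t$ from Property 2(c). The path to a leaf containing $t$ has $\operatorname{gap}_\Phi(w^s)\le3\delta_s$ for all $s$. So line 2 of Algorithm 2 finds a path, and $\widehat\Phi\le\min_W\Phi+3\delta_{i_0}$.

Any path selected in line 2 therefore has $\operatorname{gap}_\Phi(w^s)\le6\delta_s$. By Lemma 8, this remains true up to $s=h$. Property 1 and $\theta\ge\kappa/2$ show that the error in $F_{\theta,\nu}$ is at most $12\delta_h\le\varepsilon$.

*Energy.* Fix $\kappa$ and $i\ge1$. There are at most $r_i\le2^i$ calls to Refine, and at most $2^s$ edges of depth $s$. We bound each type of block in turn.

- Nonnegativity and smoothness give $\|\nabla F_k(w_0)\|^2\le2LM$. The root thus has energy at most $2M/(c\delta)=O(4^i)$.
- By Property 3(a), an edge of depth $s$ has energy at most $4s^24^{i-s}/c$. All edges together have energy at most $(4/c)4^i\sum_ss^22^{-s}=O(4^i)$.
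- For private blocks, fix a call and a device $k$, and put $S_j=\sum_{l\le j}l(\delta+\Lambda_k(y_l,w^{i-1}))$. By Property 3(a), this device contributes at most $\alpha_k$ times
$$
\sum_{j=1}^n\frac{4A_j}{cj}\cdot\frac{S_j-S_{j-1}}{S_j}\le\frac{4n}c\Big(1+\log\frac{S_n}{S_1}\Big)=O(i2^i),
$$
because $S_n/S_1\le n^2(1+4^i)$.

Summing over devices and calls gives $\mathcal E=O(i4^i)$.

*Rounds.* On $W$ we have $\|\nabla F_k\|^2\le6LM$, and all total widths are $O(M)$. So Lemma 4 applies with $T=r_i2^{i+2}$ and $H/\zeta=O(8^i)$. With the chosen $\tau$, it gives
$$
O\big(\kappa^{-1/3}(r_i4^i)^{2/3}\log(2^i/\kappa)\big)
$$
rounds. The loss reports needed for the widths add $O(T)$ rounds, which this bound absorbs.

The sums over $i\le h$ and over $\kappa$ are dominated by geometric series. Finally, $4^h\le48M/\varepsilon$ and $r_h\le\min\{2r,2^h\}$, which gives the stated bound. ∎

### B.3 Non-convex Losses

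**Lemma 9.** *Under (N), for $0<\theta\le\theta'\le1$, the function $F_{\theta',\nu}-F_{\theta,\nu}$ is Lipschitz with constant $2B(\theta'-\theta)/\theta'$.*

**Proof.** For $s\in(0,1)$, the least minimizer in (1) at level $s$ is
$$
\eta_s(w)=\min\Big\{\eta:\sum_k\alpha_kg_\nu'(F_k(w)-\eta)\le s\Big\},
$$
where $g_\nu'$ is the left derivative. Both $\eta_s$ and $F_{\theta,\nu}$ are nondecreasing in the loss vector, and both increase by $a$ when every loss does. Hence both are $B$-Lipschitz in $w$.

Moreover, $\eta_s(w)$ is a supergradient of $s\mapsto sF_{s,\nu}(w)$. By Property 1, this function is concave and continuous on $(0,1]$. Integrating gives
$$
F_{\theta',\nu}-F_{\theta,\nu}=\frac1{\theta'}\int_\theta^{\theta'}(\eta_s-F_{\theta,\nu})\,ds,
$$
which proves the claim. ∎

**Algorithm.** Set $\kappa=\theta_0$, $\zeta=\varepsilon^2/(108L)$ and $\tau=(B/(\theta_0\varepsilon))^{1/3}$. Start with $y=w_0$ and $\theta=\theta_0$. While $\theta\le1$, call Step at $y$ for $\Phi=G_\theta/\theta$, and let $x$ be its output.

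- If $\Phi(x)+\frac L2\|x-y\|^2\le\Phi(y)-\zeta$, move $y$ to $x$.
- Otherwise, put $\theta^+=(1+\varepsilon/(6B))\theta$, assign $y$ to all levels in $[\theta,\theta^+)$, and replace $\theta$ by $\theta^+$.

The test costs one round. To define the blocks, let $y_0,y_1,\dots$ be the successive centers. Choose $h$ with $B/\varepsilon\le2^h<2B/\varepsilon$, and put $t_s=2^s\lfloor t/2^s\rfloor$. Call number $t$ uses the decomposition
$$
J(y_t)=J(y_{t_h})+\sum_{s=0}^{h-1}\big(J(y_{t_s})-J(y_{t_{s+1}})\big).
$$
The term of scale $s\le h$ is the block indexed by $(s,t_s)$. All its widths equal $\frac\zeta42^{(s-h)/2}$, so the total widths are at most $\zeta$.

**Proof of Proposition 6.** *Accuracy.* The function $\Phi+\frac L2\|\cdot\|^2$ is a maximum of convex functions. Hence $\Phi+\frac{3L}2\|\cdot-y\|^2$ is $2L$-strongly convex. Let $\hat w_\theta$ be its minimizer. Since $\ell_{y,\pi}\le\Phi+\frac L2\|\cdot-y\|^2$, inequality (2) gives
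$$
\Phi(x)+\tfrac L2\|x-y\|^2\le\Phi(\hat w_\theta)+\tfrac{3L}2\|\hat w_\theta-y\|^2+2\zeta\le\Phi(y)-L\|\hat w_\theta-y\|^2+2\zeta.
$$
A failed test therefore implies $\|\hat w_\theta-y\|\le\sqrt{3\zeta/L}=\varepsilon/(6L)$.

Let $\theta'\le1$ lie in $[\theta,\theta^+)$. By Lemma 9, passing from $\theta$ to $\theta'$ changes the objective by an $\varepsilon/3$-Lipschitz function. By strong convexity, the minimizer moves by at most $\varepsilon/(6L)$. Thus $\|\hat w_{\theta'}-y\|\le\varepsilon/(3L)$. The vector $3L(y-\hat w_{\theta'})$ lies in $\partial F_{\theta',\nu}(\hat w_{\theta'})$ and has norm at most $\varepsilon$.

*Rounds.* By Property 1, $G_\theta(y)/\theta$ is nonnegative, starts at most $M_0$, and does not increase with $\theta$. So there are at most $M_0/\zeta$ moves, and $\sum_t\|y_{t+1}-y_t\|^2\le2M_0/L$. Including changes of level, the number of calls is at most
$$
T=\big\lceil M_0/\zeta+12(B/\varepsilon)\log(e/\theta_0)\big\rceil.
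$$

At a scale $s<h$, the nonzero blocks correspond to disjoint time intervals of length $2^s$. By smoothness and Cauchy–Schwarz, their energy is at most $8\cdot2^{(s+h)/2}M_0/\zeta$. The blocks of scale $h$ have energy at most $4\lceil T/2^h\rceil B^2/(L\zeta)$. Therefore $\mathcal E=O(TB/\varepsilon)$. Lemma 4 with $H=B^2/(2L)+2\zeta$ completes the proof. ∎

**Gradients of the Smoothed Objective.** Let $\nu>0$. In the variable $\pi=p/\theta$, the maximization defining $G_\theta/\theta$ is $\theta\nu$-strongly concave for $\|\cdot\|_1$, because $\sum_kq_k^2/\alpha_k\ge\|q\|_1^2$. Its maximizer is thus $B/(\theta\nu)$-Lipschitz in $w$, and $F_{\theta,\nu}$ is $(L+B^2/(\theta\nu))$-smooth. Proposition 6 then gives
$$
\|\nabla F_{\theta,\nu}(w_\theta)\|\le\Big(2+\frac{B^2}{L\theta_0\nu}\Big)\varepsilon.
$$
At a minimizing $\eta$, the gradient in $(w,\eta)$ of the function minimized in (1) is $(\nabla F_{\theta,\nu}(w),0)$. This bounds both stationarity measures used in [1].

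## C Lower Bound: Complete Details

**Proof of Theorem 7.** It suffices to treat $L=4$, $R=2$, $M=16$ and $w_0=0$. The rescaling $F_k\mapsto\frac{LR^2}{16}F_k(2\,\cdot/R)$ gives the general case. Put
$$
m=K+T,\qquad n=\frac mK,\qquad\mu=\frac1{3\sqrt{2m}},\qquad\gamma=\frac\mu{8\sqrt n}.
$$
For $c=1,\dots,K$, let $t_c=\frac14+\frac c{4K}$. The levels are $\theta_c=\frac1{4(1-t_c)}\in[\frac13,\frac12]$.

*The losses.* Write $w=(x,s)\in\mathbb R^{3m+1}\times\mathbb R$ and $p_c=(-\gamma e_c,t_c)$, where $e_c$ is a standard basis vector. Define
$$
f(w)=\min_{w'}\Big\{\max_{c\le K}\big(\langle p_c,w'\rangle-t_c^2/2\big)+\tfrac12\|w-w'\|^2\Big\}.
$$
This Moreau envelope is convex and $1$-smooth, with $f(0)\le0$. Keeping only the $c$-th affine piece gives
$$
f(w)\ge t_cs-\gamma x_c-b_c,\qquad b_c=(t_c^2+\|p_c\|^2)/2.\tag{6}
$$
Equality holds if that piece is maximal at $w-p_c$. In particular, (6) implies $f(w)\ge-\|w\|-1$.

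Let $\bar f(w)=f(w)+\frac12(\|w\|-2)_+^2+12$. One device has weight $\frac14$ and loss $\bar f+2$. The remaining weight is divided equally among devices indexed by $\xi\in\{\pm1\}^{2m}$, with losses
$$
F_\xi(w)=\bar f(w)-s+\langle\xi,Ax\rangle.
$$
The matrix $A$ is chosen below with operator norm at most $3\mu$, so $\|A^\top\xi\|\le1$. All losses are convex, $2$-smooth and at most $14$ at the origin. They are also nonnegative, since they are at least $11-3\|w\|+\frac12(\|w\|-2)_+^2$. Thus (C) holds.

At level $\theta_c$, the first device can receive weight $1-t_c$. The remaining weight $t_c$ can be spread uniformly over half of the sign vectors. From each pair $\pm\xi$, choose one with $\langle\xi,Ax\rangle\ge0$. Khintchine's inequality gives $\mathbb E|\langle\xi,z\rangle|\ge\|z\|/2$ for uniform $\xi$. Together with (6), this shows that on $W$,
$$
F_{\theta_c,0}(w)\ge C_c-\gamma x_c+\tfrac18\|Ax\|,\qquad C_c=14-2t_c-b_c.\tag{7}
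$$
If $Ax=0$, the first device has the largest loss and all the others tie. So (7) is an equality whenever $Ax=0$ and (6) is tight.

*The adversary.* A round depends on $A$ only through $Ax$, $Ax'$ and $A^\top y$. Here $x,x'$ are the first components of the two broadcast vectors, and $y=\sum_\xi\pi_\xi\xi$.

We build orthonormal vectors $v_1,\dots,v_m\in\mathbb R^{3m+1}$, orthonormal vectors $u_1,\dots,u_m\in\mathbb R^{2m}$, and vectors $y_1,\dots,y_m\in\mathbb R^{2m}$. Put
$$
A_i=\mu\sum_{j\le i}(u_j-y_j)v_j^\top.
$$
For $i\le K$, take $v_i=e_i$, $u_i=e_i$ and $y_i=0$. For $i>K$, handle round $i-K$ as follows.

1. Answer the broadcast using $A_{i-1}$.
2. On receiving $y$, choose a unit vector $y_i$ orthogonal to all earlier $y_j$, with $y\in\operatorname{span}(y_1,\dots,y_i)$.
3. Choose a unit vector $v_i$ orthogonal to all earlier $v_j$ and to all vectors $x,x'$ broadcast so far.
4. Choose a unit vector $u_i$ orthogonal to all earlier $u_j$ and to $y_1,\dots,y_i$.
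5. Answer the aggregation using $A_i$.

The dimensions leave room for these choices. The orthogonality conditions ensure that later terms do not change earlier answers.

*An unfinished level.* Let $U,V,Y$ be the matrices with these columns, and let $P$ project $\mathbb R^m$ onto its first $K$ coordinates. The matrix $C=Y^\top U$ is strictly lower triangular, with
$$
PC=0,\qquad CC^\top\preceq Y^\top Y=I-P.
$$
The matrix $Z=(I-C)^{-1}$ has unit diagonal and satisfies $ZC=Z-I$. Hence
$$
\sum_{c\le K}\|Ze_c\|^2=\operatorname{tr}(ZPZ^\top)\le\operatorname{tr}\big(Z(I-CC^\top)Z^\top\big)=\operatorname{tr}(Z+Z^\top-I)=m.
$$

Fix $c\le K$ such that $a=Ze_c$ satisfies $\|a\|^2\le n$. From $a-Ca=e_c$, we get
$$
Pa=e_c,\qquad(U-Y)^\top Ua=e_c,\qquad Y^\top(U-Y)a=0.\tag{8}
$$
Let $z=(U-Y)a$. By (8), $z$ is orthogonal to every $y_i$, and $\|z\|^2=\langle z,Ua\rangle=a_c=1$.

Choose a unit vector $v_\star$ orthogonal to all $v_i$, to all broadcast vectors $x,x'$, and to the first components of the $K$ outputs. Set
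$$
A=\mu(U-Y)V^\top-\mu zv_\star^\top.
$$
This matrix has norm at most $3\mu$ and agrees with every answer given. Since the algorithm is deterministic, it produces the same outputs on this instance.

*The output is suboptimal.* Let $w_{\theta_c}=(x,s)$. Since $x\perp v_\star$, equation (8) gives $\langle Ua,Ax\rangle=\mu x_c$. Therefore
$$
\gamma x_c\le\gamma\sqrt n\,\|Ax\|/\mu=\tfrac18\|Ax\|.
$$
By (7), $F_{\theta_c,0}(w_{\theta_c})\ge C_c$.

Now put $\lambda=1/(2\sqrt n)$, $x^\star=\lambda(Va+v_\star)$ and $w^\star=(x^\star,2t_c)$. Then $w^\star\in W$ and $Ax^\star=0$. The first $K$ coordinates of $x^\star$ are those of $\lambda e_c$.

At $w^\star-p_c$, the $c$-th affine piece equals $t_c^2/2-\gamma\lambda-\gamma^2$. Any other piece $c'$ equals
$$
\frac{t_c^2}2-\frac{(t_c-t_{c'})^2}2\le\frac{t_c^2}2-\frac1{32K^2}.
$$
Since $\gamma\le\lambda$ and $m\ge K^2$,
$$
\gamma\lambda+\gamma^2\le2\gamma\lambda=\frac K{24\sqrt2\,m^{3/2}}\le\frac1{32K^2}.
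$$
So the $c$-th piece is maximal, and (7) is tight at $w^\star$. Thus $F_{\theta_c,0}(w^\star)=C_c-\gamma\lambda$. As $m\le2T$, the error at level $\theta_c$ is at least
$$
\gamma\lambda=\frac K{48\sqrt2\,m^{3/2}}\ge\frac K{192\,T^{3/2}}=\frac{MK}{3072\,T^{3/2}}.\qquad∎
$$
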